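# Dominant Strategy Non-Bankrupting Equilibria When Types Persist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satchidanandan and Dahleh made efficient truth-telling a Dominant Strategy Non-Bankrupting Equilibrium (DNBE) of two-stage repeated stochastic games whose types are drawn afresh each day. We ask what happens when types persist. We assume published bids, bounded smooth valuations, and independent types that follow smooth contracting Markov chains on a continuum. Suitable payments then exist for every first-stage cost if and only if the one-day forecast of optimal welfare, taken over any one player's type, is additively separable between that player and the rest. In a demand response market with quadratic costs, this happens only for IID types. For a linear-quadratic Gaussian market with a common nonzero autocorrelation, we find the exact minimum incentive to deviate under efficient dispatch. We also show that a posted quadratic tariff maximizes welfare in that market among DNBE mechanisms whose dispatch has deterministic long-run moments.

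## I. Introduction

A load that is expensive to curtail today is likely to be expensive to curtail tomorrow. Production schedules, occupancy and the condition of equipment all change slowly. The private information in an electricity market therefore has memory, and the guarantees of a mechanism that runs every day should be examined with that in mind.

Satchidanandan and Dahleh [1] model such markets as two-stage repeated stochastic games. Each player first bids the law of its types, called its supertype, and then bids a type every day. Because opponents can react to past play, dominant strategies are hard to obtain. The remedy in [1] is the DNBE, in which truth-telling must be a best response to all opponents who avoid bankrupting themselves. Their mechanism tests whether the type bids have the announced frequencies and are uncorrelated across players, and it bankrupts anyone who keeps failing. Types are assumed to be independent and identically distributed (IID) across days.

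Can the IID assumption be dropped? One might expect that only a better test is needed, since efficient mechanisms for Markov types are known under other solution concepts [4]–[7]. We show that the obstacle is a deviation that no test can detect.

The deviation works as follows. A player perturbs its bids slightly, using a key that is also written into its opponents' strategies. From the published bid, the opponents recover the discrepancy between the bid and the truth. To the planner this discrepancy is noise independent of the public record, so the opponents can use it as the randomness for their next bids. The whole bid sequence then has exactly its truthful law. If types persist, however, the opponents' bids now carry information about the first player's true type, and they can steer the outcome in its favor. The gain is of first order in the size of the perturbation, while the perturbation itself has no first-order cost.

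Theorem 1 turns this into a characterization, under the assumptions of Section II. A separability condition on forecast welfare is sufficient for an efficient DNBE, and it is necessary at the first-stage outcome that the planner selects. The two conditions coincide when that outcome does not depend on the bids, and also when a mechanism is required for every first-stage cost. Necessity holds for arbitrary history-dependent payments, including unbounded fines.

Two consequences concern market design. First, in the quadratic-cost demand response market of [1], with fixed shortage and reserve cost, an efficient DNBE exists exactly when the types are IID. Second, in a linear-quadratic Gaussian market with common autocorrelation $\rho$, the best welfare attainable in DNBE is discontinuous at $\rho=0$. At $\rho=0$ it is the first best. At every other $\rho$, no dispatch rule with deterministic long-run moments improves on a posted tariff. If approximate equilibrium is acceptable, efficiency can be kept at an incentive error of order $\rho^2$, which we compute exactly.

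Section II formulates the problem, and Section III proves the characterization. Section IV treats demand response. Section V discusses related work, and Section VI concludes.

**Notation.** Hats denote bids and boldface denotes profiles. We write $\langle z(l)\rangle_L=\frac1L\sum_{l=1}^L z(l)$. All maps of types, bids and random numbers are Borel. We use the following standard strong law. If $z(l)$ are martingale differences in a Hilbert space with finite conditional second moments $\sigma^2(l)$, and $V_L=L+\sum_{l\le L}\sigma^2(l)$, then
$$\sum_{l\le L}z(l)=o(V_L^{2/3})\quad\text{almost surely (a.s.).}\tag{1}$$
Indeed, $\sum_l\sigma^2(l)V_l^{-4/3}\le3$, so $\sum_l z(l)V_l^{-2/3}$ converges and Kronecker's lemma applies.

## II. Problem Formulation

### A. Types and supertypes

There are $n\ge2$ players, and the type space $\Delta\subseteq\mathbb R^m$ is open and convex. Player $i$ privately knows its supertype $\theta_i=(F_i,\delta_i(0))$, which belongs to a public set $\Theta_i$. Its types evolve as
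$$\delta_i(l)=F_i(\delta_i(l-1),\xi_i(l)),\qquad l\ge1.$$
The innovations $\xi_i(l)$ are standard Gaussian vectors in $\mathbb R^m$, independent across players and days.

**Assumption 1.** For every supertype, $F_i$ is $C^1$ and each $F_i(x,\cdot)$ is a diffeomorphism of $\mathbb R^m$ onto $\Delta$. Moreover, $D_\xi F_i$ is bounded and $\|D_xF_i\|\le\lambda$ for some $\lambda<1$. The bounds may depend on the supertype.

Let $P_i$ be the transition kernel. Each $P_i(x,\cdot)$ has a positive density, and $P_i$ multiplies Lipschitz constants by at most $\lambda$. The usual contraction argument [3] shows that the types have bounded second moments and a unique stationary law $\pi_i$, under which the chain is ergodic. That argument places $\pi_i$ on the closure of $\Delta$. From each boundary point, the chain enters $\Delta$ with positive probability and never leaves. Hence $\pi_i$ lives on $\Delta$ and has a positive density.

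Write $\mathbf P$ and $\boldsymbol\pi$ for the products over players. For Lipschitz $f$ on $\Delta^n$, the function
$$\mathcal Hf=\sum_{s\ge0}(\mathbf P^sf-\boldsymbol\pi f)\quad\text{satisfies}\quad \mathcal Hf-\mathbf P\mathcal Hf=f-\boldsymbol\pi f,\tag{2}$$
and its Lipschitz constant is at most $\operatorname{Lip}(f)/(1-\lambda)$.

### B. Decision rules

Player $i$ has valuation $v_i(\delta_i,o_1,o_2)$ for outcomes $o_1\in\mathcal O_1$ and $o_2\in\mathcal O_2$. The planner incurs a cost $c(o_1,o_2)$. Define
$$w_{o_1}(\boldsymbol\delta)=\max_{o_2}\Big[\sum_i v_i(\delta_i,o_1,o_2)-c(o_1,o_2)\Big],\qquad W^*(\boldsymbol\theta)=\max_{o_1}\boldsymbol\pi w_{o_1}.$$

**Assumption 2.** The set $\mathcal O_1$ is finite, and $v_i$ and $c$ are bounded. Each $v_i$ is $C^1$ in the type, with uniformly bounded gradient. The first maximum is attained by a Borel map $g_2^*(o_1,\boldsymbol\delta)$.

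Thus $w_{o_1}$ is bounded and Lipschitz. Let $g_1^*(\boldsymbol\theta)$ attain the second maximum. As in [1], the planner chooses $o_1=g_1^*(\widehat{\boldsymbol\theta})$ once and chooses $o_2(l)=g_2^*(o_1,\widehat{\boldsymbol\delta}(l))$ on day $l$. We write $o(l)=(o_1,o_2(l))$.

### C. Strategies, payments and utilities

Bids are submitted simultaneously at each stage and are then published. In the framework of [1], this is the case where the outcomes record the bids. The players have no other means of communication.

A strategy specifies, for each supertype, a supertype bid and a rule for the type bids. The rule may use the player's types so far, the published bids, and independent private random numbers. The strategy $T_i$, *truth-telling*, bids the true supertype and the true type on every day.

A payment rule charges player $i$ a real amount $p_{i,l}$ on day $l$, as an arbitrary function of all bids so far. The player's utility is
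$$u_i=\liminf_{L\to\infty}\big\langle v_i(\delta_i(l),o(l))-p_{i,l}\big\rangle_L .$$

### D. Dominant Strategy Non-Bankrupting Equilibrium

Following [1], a strategy $S_i$ is *non-bankrupting* if $u_i>-\infty$ a.s. for all $\boldsymbol\theta$ and all strategies of the other players.

**Definition 1.** Truth-telling is an *$\varepsilon$-DNBE* if the following hold.

1. Each $T_i$ is non-bankrupting, and $u_i(T_i,\mathbf T_{-i})$ is a.s. finite for every $\boldsymbol\theta$.
2. For all $i$, $\boldsymbol\theta$, $S_i$ and non-bankrupting $\mathbf S_{-i}$, we have $u_i(T_i,\mathbf S_{-i})\ge u_i(S_i,\mathbf S_{-i})-\varepsilon$ a.s.

A DNBE is a $0$-DNBE.

The finiteness requirement excludes the rule that pays everyone infinitely much. In [1], strategies that lie on a set of days of density zero also count as truthful. All our statements concern $T_i$ itself.

### E. Mechanism design problem

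We ask when some payment rule makes truth-telling a DNBE. Fix a player $i$, and write a type profile as $(x,y)$, where $x$ is the type of $i$.

**Definition 2.** The pair $(\theta_i,o_1)$ is *forecast-separable* if there are functions $a$ and $b$ such that
$$P_iw_{o_1}(x,y):=\int w_{o_1}(x',y)\,P_i(x,dx')=a(x)+b(y)\quad\text{for all }x,y.$$

IID types always satisfy this, with $a=0$. At the other extreme, suppose $P_i$ is injective on bounded continuous functions, as it is for a scalar Gaussian autoregression with nonzero coefficient. The condition then forces $w_{o_1}(\cdot,y)-w_{o_1}(\cdot,y')$ to be constant, so welfare itself must be separable.

## III. A Characterization of Efficient Non-Bankrupting Equilibria

### A. The payment rule

For sufficiency we keep the form of the payment in [1] and replace its test. Fix bounded $1$-Lipschitz functions $f_1,f_2,\ldots$ that determine weak convergence on $\Delta^n$. Given $\widehat{\boldsymbol\theta}$, let $H_k=\mathcal Hf_k$ be computed for the announced kernel $\widehat{\mathbf P}$, and let $\widehat{\boldsymbol\delta}(0)$ be the announced initial state.

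For $0\le j\le n$, define $H_{k,j}(l)$ as the expectation of $H_k$ when the first $j$ coordinates equal the day-$l$ bids and each coordinate $j'>j$ is drawn independently from $\widehat P_{j'}(\widehat\delta_{j'}(l-1),\cdot)$. Put
$$M_{j,k}(L)=\sum_{l\le L}\big[H_{k,j}(l)-H_{k,j-1}(l)\big].$$
Player $j$ *fails* on day $L$, an event denoted by $E_j(L)$, if
$$\sum_k2^{-k}M_{j,k}(L)^2+|\widehat\delta_j(L)|^2>L^{4/3}.$$
For arbitrary functions $h_i$, the payment is
$$p_{i,l}=v_i(\widehat\delta_i(l),o(l))-W^*(\widehat{\boldsymbol\theta})+h_i(\widehat{\boldsymbol\theta}_{-i})+l^2\,\mathbf 1_{E_i(l)}.\tag{3}$$

### B. The characterization

**Theorem 1.** *Suppose that bids are published and Assumptions 1 and 2 hold.*

1. *Suppose $(\theta_i,o_1)$ is forecast-separable for all $i$, all $\theta_i\in\Theta_i$ and all $o_1$ in the range of $g_1^*$. Then (3) makes truth-telling a DNBE. A truthful player a.s. obtains $W^*(\theta_i,\widehat{\boldsymbol\theta}_{-i})-h_i(\widehat{\boldsymbol\theta}_{-i})$, whatever the others do.*
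2. *If any payment rule makes truth-telling a DNBE, then $(\theta_i,g_1^*(\boldsymbol\theta))$ is forecast-separable for all $i$ and $\boldsymbol\theta$.*
3. *If $g_1^*$ is constant, the condition in statement 1 is necessary and sufficient. In general, all pairs $(\theta_i,o_1)$ are forecast-separable if and only if, for every function of $o_1$ added to $c$, some payment rule makes truth-telling a DNBE.*

*Proof.* We first establish two properties of the test.

**Lemma 1.** *A player using $T_j$ a.s. fails only finitely often, whatever the others do.*

*Proof.* Condition on all types and random numbers of the other players. Their day-$l$ bids are then determined by $\xi_j(1),\ldots,\xi_j(l-1)$. Given these, $H_{k,j}(l)-H_{k,j-1}(l)$ is a centered function of $\xi_j(l)$, with Lipschitz constant bounded uniformly in $k$ and $l$. Applying (1) in the weighted space $\ell^2$ gives $\sum_k2^{-k}M_{j,k}(L)^2=o(L^{4/3})$. Since the types have bounded second moments, the Borel–Cantelli lemma shows that $|\delta_j(L)|^2\le L^{4/3}/2$ eventually. ∎

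**Lemma 2.** *On any path where every player fails only finitely often, the empirical law of the bid profiles converges weakly to $\widehat{\boldsymbol\pi}$.*

*Proof.* By (2) and telescoping,
$$\sum_{l\le L}\big[f_k(\widehat{\boldsymbol\delta}(l))-\widehat{\boldsymbol\pi}f_k\big]=\sum_jM_{j,k}(L)+\widehat{\mathbf P}H_k(\widehat{\boldsymbol\delta}(0))-\widehat{\mathbf P}H_k(\widehat{\boldsymbol\delta}(L)).$$
For each $k$, the right side is $O(L^{2/3})$. ∎

Lemma 1 gives the truthful utility in statement 1, and with it the first requirement of Definition 1. Now let $\mathbf S_{-i}$ be non-bankrupting and let $S_i$ be arbitrary. Failing infinitely often yields utility $-\infty$. The opponents therefore a.s. fail finitely often, and we need only consider paths on which $i$ does too.

Write $w=w_{o_1}$ with $o_1=g_1^*(\widehat{\boldsymbol\theta})$. By the definition of $w$,
$$v_i(\delta_i(l),o(l))-v_i(\widehat\delta_i(l),o(l))\le w(\delta_i(l),\widehat{\boldsymbol\delta}_{-i}(l))-w(\widehat{\boldsymbol\delta}(l)).\tag{4}$$
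By Lemma 2, the last term averages to $W^*(\widehat{\boldsymbol\theta})$.

Let $a$ and $b$ be given by Definition 2 for the true $\theta_i$. They are bounded and continuous. Since bids are simultaneous, the terms
$$w(\delta_i(l),\widehat{\boldsymbol\delta}_{-i}(l))-a(\delta_i(l-1))-b(\widehat{\boldsymbol\delta}_{-i}(l))$$
are bounded martingale differences. By (1), the ergodic theorem and Lemma 2, the first term on the right of (4) averages to
$$\pi_ia+\widehat{\boldsymbol\pi}_{-i}b=(\pi_i\times\widehat{\boldsymbol\pi}_{-i})\,w\le W^*(\theta_i,\widehat{\boldsymbol\theta}_{-i}).$$
Combining this with (3) proves statement 1.

For statement 2, fix $i$ and $\boldsymbol\theta$. A *covert deviation* consists of a random key, independent of the types and private random numbers, and a strategy profile $\mathbf S^k$ depending measurably on the value $k$ of the key. All supertype bids are truthful, and we require the following.

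- **(a)** Averaged over the key, the sequence of bid profiles has the same law as under truth-telling.
- **(b)** On day 1, player $i$ bids a function $z(k)$ of the key, and the others bid truthfully.
- **(c)** After every later history, each $j\ne i$ uses fresh private random numbers to draw its bid from a density determined by the key and the published bids.

The key is only a device of the proof. Each $\mathbf S^k$ is an ordinary strategy profile. For every player $j$, let
$$\Gamma_j=\liminf_L\big\langle v_j(\delta_j(l),o(l))-v_j(\widehat\delta_j(l),o(l))\big\rangle_L .$$
The next lemma does not use Assumption 2, and it allows $o(l)$ to be any function of the bids so far.

**Lemma 3.** *Suppose a covert deviation a.s. satisfies $\Gamma_i\ge\gamma$ for a constant $\gamma$, and $\Gamma_j>-\infty$ for all $j\ne i$. If truth-telling is an $\varepsilon$-DNBE under some payment rule, then $\gamma\le\varepsilon$.*

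*Proof.* For a bid sequence $\mathbf b$, let $U_j(\mathbf b)$ be the utility that $j$ would receive if its bids were its types.

For a fixed key, $S_j^k$ need not be non-bankrupting, so we modify it. Given an integer $N$ and $j\neq i$, the strategy $S_j^{k,N}$ bids its supertype and its first type truthfully. If the published supertypes differ from $\boldsymbol\theta$, or the first type bid of $i$ differs from $z(k)$, it tells the truth forever. Otherwise it follows $S_j^k$ until its running average utility falls below $-N$, and tells the truth from then on.

We claim that $S_j^{k,N}$ is non-bankrupting. Fix arbitrary true supertypes and arbitrary strategies of the other players. On paths where $j$ follows $S_j^k$ forever, its utility is at least $-N$. Every other path is, for some $t$, a path of the strategy that follows $S_j^{k,N}$ through day $t$ and is truthful afterwards. It suffices to treat that strategy for each fixed $t$.

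Condition on the other players' types and random numbers. Their bids are then functions of the earlier bids of $j$. By (c), the first $t+1$ bids of $j$ have a joint density, and its later bids follow the kernel $P_j$. Under $T_j$, the first $t+1$ bids have an everywhere positive density, and the continuation is the same. The law of the bid sequence is therefore absolutely continuous with respect to its law under $T_j$. As $T_j$ is non-bankrupting, $U_j>-\infty$ a.s. Player $j$ lies only finitely often, so its utility equals $U_j$. This proves the claim.

Now fix $k$ and let the opponents use $\mathbf S_{-i}^{k,N}$. If $i$ tells the truth, its first type bid a.s. differs from $z(k)$. Everyone is then truthful, and $i$ receives $U_i(\boldsymbol\delta)$.

If $i$ uses $S_i^k$ instead, play agrees with that of $\mathbf S^k$ on the event $A_N$ that no opponent's running average under $\mathbf S^k$ ever falls below $-N$. Let $\widehat{\boldsymbol\delta}$ be the bid sequence under $\mathbf S^k$. Applying Definition 1 for each $k$ and integrating over the key gives
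$$U_i(\widehat{\boldsymbol\delta})+\gamma\le U_i(\boldsymbol\delta)+\varepsilon\quad\text{a.s. on }A_N.\tag{5}$$

By (a), each $U_j(\widehat{\boldsymbol\delta})$ is a.s. finite. The utility of $j$ under $\mathbf S^k$ is at least $U_j(\widehat{\boldsymbol\delta})+\Gamma_j>-\infty$, so $\bigcup_NA_N$ has probability one. Thus the inequality in (5) holds a.s. Since $U_i(\widehat{\boldsymbol\delta})$ and $U_i(\boldsymbol\delta)$ are finite and have the same law, $\gamma\le\varepsilon$. ∎

We next describe the play of player $i$. Fix an angle $\alpha$ with $\cos\alpha\ne0$. The key contains $z\sim P_i(\delta_i(0),\cdot)$ and independent standard Gaussian vectors $\zeta(l)$. For $l\ge2$, put
$$\widehat\xi_i(l)=\xi_i(l)\cos\alpha-\zeta(l)\sin\alpha,\qquad \eta(l)=\xi_i(l)\sin\alpha+\zeta(l)\cos\alpha.\tag{6}$$
Player $i$ bids $z$ on day 1 and $F_i(\widehat\delta_i(l-1),\widehat\xi_i(l))$ on day $l\ge2$. The vectors in (6) are independent standard Gaussians, and
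$$\xi_i(l)=\widehat\xi_i(l)\cos\alpha+\eta(l)\sin\alpha.\tag{7}$$
After day $l$, the opponents can recover $\widehat\xi_i(l)$ from the published bids. With the key they can then compute $\eta(l)=(\zeta(l)+\widehat\xi_i(l)\sin\alpha)/\cos\alpha$.

Some notation is needed for their response. Write a bid profile as $(X(l),Y(l))$, with $X$ belonging to $i$. Let $Q$ be the product of the opponents' kernels, and let $w=w_{g_1^*(\boldsymbol\theta)}$. Along any bid sequence, define $\widehat\xi_i(l)$ by $X(l)=F_i(X(l-1),\widehat\xi_i(l))$, and put
$$A(l)=D_xF_i(X(l-1),\widehat\xi_i(l)),\quad B(l)=D_\xi F_i(X(l-1),\widehat\xi_i(l)),\quad q(l)=\nabla_xv_i(X(l),o(l)).$$
Let
$$H=\mathcal H(P_iw)=\sum_{s\ge1}(P_i^sQ^{s-1}w-\boldsymbol\pi w).$$
For a chain $(X,Y)$ with kernel $\mathbf P$, we have
$$D(x,y):=\nabla_xH(x,y)=\sum_{s\ge1}\mathbb E\big[(A(s)\cdots A(1))^\top q(s)\,\big|\,X(0)=x,\ Y(1)=y\big].\tag{8}$$
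To see this, note that $X(s)$ has a density and is independent of $Y$. By Rademacher's theorem, $w(\cdot,Y(s))$ is a.s. differentiable at $X(s)$. Its gradient there is $q(s)$, because $w(\cdot,Y(s))-v_i(\cdot,o(s))$ is minimized at $X(s)$. The chain rule and dominated convergence give each term of (8). The terms are uniformly $O(\lambda^s)$, which justifies differentiating the series.

Choose a nonempty set $J$ of opponents and, for each $j\in J$, a box $I_j\subset\mathbb R^m$ with rational corners. Define
$$\phi_j(y_j,y_j')=\mathbf 1_{I_j}(y_j')-P_j(y_j,I_j),\qquad R(x,y)=\int D(x,y')\prod_{j\in J}\phi_j(y_j,y_j')\,Q(y,dy').$$
Let $c_0>0$ be the mean absolute value of a standard normal variable.

**Lemma 4.** *For each $\alpha$ with $\cos\alpha\neq0$, there is a covert deviation for which $\Gamma_i$ a.s. equals a constant $\gamma(\alpha)$. Moreover, $\gamma(0)=0$ and*
$$\gamma'(0)=c_0\,\mathbb E\big|B(0)^\top R(X(0),Y(0))\big|,\tag{9}$$
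*where $(X,Y)$ is the stationary chain with kernel $\mathbf P$.*

*Proof.* Player $i$ uses (6). The opponents bid truthfully on day 1 and sample from $Q(Y(1),\cdot)$ on day 2.

For $l\ge2$, let $e(l)$ be the unit vector in the direction of $B(l)^\top R(X(l),Y(l))$, or a fixed unit vector if this is zero. The key supplies fresh fair signs $s_j(l)$ to all members of $J$ but one. The remaining sign is determined by
$$\prod_{j\in J}s_j(l)=\operatorname{sgn}\big(e(l)^\top\eta(l)\big).$$
On day $l+1$, each $j\in J$ samples from
$$\big[1+s_j(l)\,\phi_j(Y_j(l),y_j')\big]\,P_j(Y_j(l),dy_j').$$
This is a probability law because $\phi_j$ is centered and $|\phi_j|\le1$. Every other opponent samples from $P_j(Y_j(l),\cdot)$. Requirements (b) and (c) hold.

*The law of the bids.* Put $\Phi(l)=\prod_{j\in J}\phi_j(Y_j(l),Y_j(l+1))$. Condition on the bids through day $l$ and on $\eta(2),\ldots,\eta(l-1)$. The vectors $\eta(l)$ and $\widehat\xi_i(l+1)$ and the day-$l$ key signs are independent of this information and of each other.

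Expand $\prod_{j\in J}(1+s_j\phi_j)$ and average over the key signs. Only the empty product and the full product survive. Hence $(X(l+1),Y(l+1),\eta(l))$ has conditional density
$$1+\operatorname{sgn}\big(e(l)^\top\eta(l)\big)\,\Phi(l)\tag{10}$$
with respect to the product of $\mathbf P((X(l),Y(l)),\cdot)$ and the standard Gaussian law.

Multiply these densities over $l$. Each factor integrates to one over $\eta(l)$, so the bids have their truthful law. This is (a). It also follows that, given all the bids, the $\eta(l)$ are independent with densities (10) relative to the Gaussian law. In particular,
$$\mathbb E[\eta(l)\mid\text{all bids}]=c_0\,\Phi(l)\,e(l).\tag{11}$$
The joint law of the bids and $\eta$ does not depend on $\alpha$.

*The long-run gain.* Take the two-sided stationary bid chain, and draw the $\eta(l)$ conditionally independently according to (10). The resulting process is a factor of the product of an ergodic process and an IID sequence, so it is ergodic. By (7), the true type obeys
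$$x(l)=F_i\big(x(l-1),\ \widehat\xi_i(l)\cos\alpha+\eta(l)\sin\alpha\big).\tag{12}$$
Let $x_t^\alpha$ solve (12) from $x_t^\alpha(-t)=X(-t)$. Assumption 1 gives, for a constant $K$,
$$|x_{t+1}^\alpha(0)-x_t^\alpha(0)|\le K|\alpha|\lambda^t\big(|\widehat\xi_i(-t)|+|\eta(-t)|\big).\tag{13}$$
Thus $x_t^\alpha$ converges to a stationary solution $x^\alpha$, with $x^0=X$. Here $F_i$ and $v_i$ are extended to the closure of $\Delta$ by continuity. By the ergodic theorem, the average gain along $x^\alpha$ converges a.s. to
$$\gamma(\alpha)=\mathbb E\big[v_i(x^\alpha(0),o(0))-v_i(X(0),o(0))\big].$$
By contraction, every solution of (12) has the same average. Since $\boldsymbol\pi$ has a positive density, the actual law of the bids and $\eta$ is absolutely continuous with respect to the stationary law. Hence $\Gamma_i=\gamma(\alpha)$ a.s.

*The derivative.* The chain rule gives
$$\frac{d}{d\alpha}x_t^\alpha(0)\Big|_{\alpha=0}=\sum_{s=0}^{t-1}A(0)\cdots A(1-s)\,B(-s)\,\eta(-s),$$
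where the product of the $A$'s is empty for $s=0$. After division by $|\alpha|$, the bounds (13) have an integrable sum that does not depend on $\alpha$. We may therefore let $t\to\infty$ and differentiate under the expectation. Stationarity and (11) yield
$$\gamma'(0)=c_0\sum_{s\ge0}\mathbb E\big[\Phi(0)\,q(s)^\top A(s)\cdots A(1)\,B(0)\,e(0)\big].$$
The term $s=0$ vanishes, because $\Phi(0)$ has mean zero given the bids through day 0. In the other terms, condition on those bids and on $Y(1)$. By (8),
$$\gamma'(0)=c_0\,\mathbb E\big[\Phi(0)\,D(X(0),Y(1))^\top B(0)e(0)\big]=c_0\,\mathbb E\big[R(X(0),Y(0))^\top B(0)e(0)\big].$$
The choice of $e(0)$ gives (9). ∎

Suppose now that truth-telling is a DNBE. Valuations are bounded, so Lemma 3 applies and gives $\gamma(\alpha)\le0$ near $\alpha=0$. Hence $\gamma'(0)=0$. Since $B(0)$ is invertible, (9) shows that $R=0$ almost everywhere. This holds simultaneously for the countably many choices of $J$ and of the boxes.

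Take a rational box $I=\prod_{j\ne i}I_j$ and expand $\mathbf 1_I=\prod_{j\neq i}(\phi_j+P_j(y_j,I_j))$. For almost every $(x,y)$ and all such $I$, we obtain
$$\int_ID(x,y')\,Q(y,dy')=Q(y,I)\int D(x,y')\,Q(y,dy').$$
So for almost every $x$, the function $D(x,\cdot)$ is almost everywhere constant. By Fubini's theorem, for almost every pair $(y,y')$ the Lipschitz function $H(\cdot,y)-H(\cdot,y')$ has zero gradient almost everywhere, and is therefore constant. By continuity this holds for every pair.

Thus $H$ is a function of $x$ plus a function of $y$. The product kernel $\mathbf P$ preserves this form, and (2) gives
$$P_iw=H-\mathbf PH+\boldsymbol\pi w.$$
This proves statement 2.

Finally, adding a function of $o_1$ to $c$ does not affect forecast-separability, and it can make any prescribed $o_1$ the unique optimum. Statement 3 therefore follows from statements 1 and 2. ∎

## IV. Application to Demand Response Markets

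An operator must cover a fixed shortage $d>0$ every day. Provider $j$ curtails $x_j$ units, and a reserve generator supplies $g=d-\sum_jx_j$ at cost $\kappa g^2/2$, where $\kappa>0$. There is no first-stage outcome to choose.

### A. Quadratic costs

In [1], each provider has a quadratic cost with a private coefficient. Let $m=1$, and let the cost be $\chi(\delta_j)x_j^2/2$, with $x_j\ge0$ and $g\ge0$. Here $\chi:\Delta\to(0,\infty)$ is injective, bounded and $C^1$, with bounded derivative. This covers beta-distributed coefficients driven by a Gaussian autoregression. The efficient dispatch satisfies $x_j/g=\kappa/\chi(\widehat\delta_j)$, so in this market the outcome already reveals the type bids.

**Corollary 1.** *Under Assumption 1 and with published bids, some payment rule makes efficient truth-telling a DNBE in this market if and only if every supertype of every provider generates IID types. The same holds for the daily allocation of one item with values $\chi(\delta_j)$.*

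*Proof.* IID types are forecast-separable, so Theorem 1 gives sufficiency. For necessity, optimal welfare in the market is
$$w=-\frac{d^2}{2(\tau+t)},\qquad \tau=\frac1{\chi(\delta_i)},\qquad t=\frac1\kappa+\sum_{j\ne i}\frac1{\chi(\delta_j)}.$$
Let $\mathbb E_x$ denote expectation under $\delta_i\sim P_i(x,\cdot)$. By Theorem 1, the difference
$$\mathbb E_x[(\tau+t)^{-1}]-\mathbb E_{x'}[(\tau+t)^{-1}]$$
is constant for $t$ in a nondegenerate interval. It is analytic on $t>0$ and vanishes at infinity, so it is identically zero. Since
$$\mathbb E_x[(\tau+t)^{-1}]=\int_0^\infty e^{-ts}\,\mathbb E_x[e^{-s\tau}]\,ds,$$
uniqueness of Laplace transforms, used twice, gives $P_i(x,\cdot)=P_i(x',\cdot)$.

For the single item, $w=\max(\chi(\delta_i),t)$, where $t$ ranges over $\chi(\Delta)$. The derivative of $\mathbb E_xw$ in $t$ is the distribution function of $\chi(\delta_i)$. Forecast-separability makes it independent of $x$. ∎

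### B. The cost of persistence in a linear-quadratic market

To measure what is lost, we turn to a market that can be solved exactly. Provider $i$ has cost $\delta_ix_i+x_i^2/2$ for $x_i\in\mathbb R$, and
$$\delta_i(l)=\mu_i+Z_i(l),\qquad Z_i(l)=\rho Z_i(l-1)+\sqrt{1-\rho^2}\,\xi_i(l),\qquad Z_i(0)=0.$$
The mean $\mu_i$ is the private supertype, and $\rho\in(-1,1)$ is common and known. Assumption 1 holds, so Lemma 3 is available even though valuations are unbounded.

Daily welfare is
$$\Omega(\mathbf x,\boldsymbol\delta)=-\sum_j\Big(\delta_jx_j+\frac{x_j^2}2\Big)-\frac\kappa2\Big(d-\sum_jx_j\Big)^2.$$
Let $w(\boldsymbol\delta)=\max_{\mathbf x}\Omega(\mathbf x,\boldsymbol\delta)$ and $\beta=\kappa/(1+n\kappa)$. The efficient dispatch and the first-best welfare are
$$x_i^*(\boldsymbol\delta)=\beta\Big(d+\sum_j\delta_j\Big)-\delta_i,\qquad W^*(\boldsymbol\mu)=w(\boldsymbol\mu)+\frac n2(1-\beta).$$

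We now allow the dispatch $\mathbf x(l)$ to be any function of all bids so far. Call a dispatch rule *stable* if, for each $\boldsymbol\mu$ and under truth-telling, the time averages of $\mathbf x(l)$, $\mathbf x(l)\mathbf x(l)^\top$ and $\mathbf x(l)\mathbf Z(l)^\top$ converge a.s. to finite constants.

One stable rule is the following *posted tariff*. After the first-stage bids, the operator computes $\bar{\mathbf x}=\mathbf x^*(\widehat{\boldsymbol\mu})$. For curtailing $x_i$ on any day, provider $i$ is paid
$$-\sum_{j\ne i}\Big(\widehat\mu_j\bar x_j+\frac{\bar x_j^2}2\Big)-\frac\kappa2\Big(d-x_i-\sum_{j\ne i}\bar x_j\Big)^2-h_i(\widehat{\boldsymbol\mu}_{-i}).$$
Its dispatch is $x_i(l)=\bar x_i-(\widehat\delta_i(l)-\widehat\mu_i)/(1+\kappa)$, which does not depend on the other providers' daily bids.

**Theorem 2.** *Consider this market with published bids.*

1. *Under efficient dispatch, the smallest $\varepsilon$ for which some payment rule makes truth-telling an $\varepsilon$-DNBE is*
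$$\varepsilon^*=\sqrt{(1-\beta)^2+(n-1)\beta^2\rho^2}-(1-\beta).$$
2. *Suppose $\rho\ne0$, and a stable dispatch rule and some payment rule make truth-telling a DNBE. Then long-run welfare under truth-telling is at most*
$$w(\boldsymbol\mu)+\frac n{2(1+\kappa)}=W^*(\boldsymbol\mu)-\frac{n(n-1)\kappa^2}{2(1+\kappa)(1+n\kappa)}.$$
3. *The posted tariff attains this bound and makes truth-telling dominant against all strategies.*

*Proof.* Put $\widehat Z_j(l)=\widehat\delta_j(l)-\widehat\mu_j$, with $\widehat Z_j(0)=0$, and
$$\widehat\xi_j(l)=\frac{\widehat Z_j(l)-\rho\widehat Z_j(l-1)}{\sqrt{1-\rho^2}}.$$
Both impossibility claims follow from one inequality.

**Lemma 5.** *For a stable rule, let $C=\lim_L\langle\mathbf x(l)\mathbf Z(l)^\top\rangle_L$ under truth-telling. If truth-telling is an $\varepsilon$-DNBE, then for every $i$,*
$$\varepsilon\ge C_{ii}+\Big(C_{ii}^2+\rho^2\sum_{j\ne i}C_{ij}^2\Big)^{1/2}.\tag{14}$$

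*Proof.* Provider $i$ uses (6). Fix $r\in\mathbb R^{n-1}$ with $|r|<1$. The opponents are truthful on day 1 and use fresh Gaussian innovations on day 2. For $l\ge2$, they bid so that
$$\widehat{\boldsymbol\xi}_{-i}(l+1)=r\,\eta(l)+\zeta'(l)+\sqrt{1-|r|^2}\,\nu(l).$$
The independent vectors $\zeta'(l)\sim N(0,|r|^2I-rr^\top)$ belong to the key, and the coordinates of $\nu(l)$ are private standard Gaussians. All the bid innovations are then independent standard Gaussians, so this is a covert deviation.

The Gaussian residuals $\eta(l)-r^\top\widehat{\boldsymbol\xi}_{-i}(l+1)$ are uncorrelated with all bid innovations, and hence independent of the bids. Let $G$ be the autoregression that they drive, with the same coefficients as $Z_i$ and with $G(1)=0$. By (7),
$$Z_i(l)=\widehat Z_i(l)\cos\alpha+\big[r^\top\widehat{\mathbf Z}_{-i}(l+1)+G(l)\big]\sin\alpha+O(|\rho|^{l-1}).$$

The bids have their truthful law, so $\sum_{l\le L}|\mathbf x(l)|^2=O(L)$ a.s. Given the bids, $\langle G(l)x_i(l)\rangle_L$ is a centered Gaussian of variance $O(1/L)$, and so it tends to zero a.s. By (1), $\langle\widehat Z_j(l+1)x_i(l)\rangle_L\to\rho C_{ij}$. Therefore
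$$\Gamma_i=\lim_L\big\langle(\widehat Z_i(l)-Z_i(l))\,x_i(l)\big\rangle_L=(1-\cos\alpha)\,C_{ii}-\rho\sin\alpha\sum_{j\ne i}r_jC_{ij}.$$
The Cauchy–Schwarz inequality shows that every $\Gamma_j$ is finite. Apply Lemma 3 and take the supremum over $\alpha$ and $r$. ∎

Under efficient dispatch, $C_{ii}=-(1-\beta)$ and $C_{ij}=\beta$ for $j\ne i$. Hence (14) gives $\varepsilon\ge\varepsilon^*$.

To attain $\varepsilon^*$, use (3) with a different test and fine. Provider $j$ passes on day $L$ if
$$\Big|\sum_{l\le L}(\widehat\xi_j(l)^2-1)\Big|\le L^{2/3}\quad\text{and}\quad\Big|\sum_{l\le L}\widehat\xi_j(l)\psi(l)\Big|\le\Big(L+\sum_{l\le L}\psi(l)^2\Big)^{2/3}$$
for each of the sequences $\psi(l)=1$, $\psi(l)=\widehat Z_k(l-1)$ with any $k$, and $\psi(l)=\widehat\xi_k(l)$ with $k\ne j$. Otherwise it is fined $L^2(1+\sum_{l\le L}|\widehat{\boldsymbol\delta}(l)|^2)$.

By (1), a truthful provider a.s. fails finitely often, whatever the others do. It therefore obtains $W^*(\mu_i,\widehat{\boldsymbol\mu}_{-i})-h_i$. Under any strategy, cumulative utility before fines is a.s. $O(L+\sum_{l\le L}|\widehat{\boldsymbol\delta}(l)|^2)$, so failing infinitely often means bankruptcy. As before, we may assume that everyone eventually passes.

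The first test then gives $\sum_{l\le L}\widehat Z_j(l)^2=O(L)$ and $\widehat Z_j(L)^2=o(L)$. All the sums in the second test are consequently $o(L)$. Substituting in the recursion for $\widehat{\mathbf Z}$ yields
$$\langle\widehat{\mathbf Z}(l)\rangle_L\to0,\qquad\langle\widehat{\mathbf Z}(l)\widehat{\mathbf Z}(l)^\top\rangle_L\to I,\qquad\langle\widehat{\mathbf Z}(l)\widehat{\mathbf Z}(l-1)^\top\rangle_L\to\rho I.\tag{15}$$

Put $\Lambda(l)=\sum_{j\ne i}\widehat Z_j(l)$. By (15), the average of $(\widehat\delta_i(l)-\delta_i(l))x_i(l)$ equals
$$(\widehat\mu_i-\mu_i)\,x_i^*(\widehat{\boldsymbol\mu})-(1-\beta)+\big\langle Z_i(l)\,[(1-\beta)\widehat Z_i(l)-\beta\Lambda(l)]\big\rangle_L+o(1).$$
In the remaining average, shift the first product by one day. In the second product, (1) allows us to replace $Z_i(l)$ by $\rho Z_i(l-1)$, because the opponents bid without knowing $\xi_i(l)$. The average becomes
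$$\big\langle Z_i(l-1)\,[(1-\beta)\widehat Z_i(l-1)-\beta\rho\,\Lambda(l)]\big\rangle_L+o(1).$$
By (15) and the Cauchy–Schwarz inequality, its upper limit is at most $\sqrt{(1-\beta)^2+(n-1)\beta^2\rho^2}$. Also, by the definition of $w$,
$$W^*(\widehat{\boldsymbol\mu})+(\widehat\mu_i-\mu_i)\,x_i^*(\widehat{\boldsymbol\mu})\le W^*(\mu_i,\widehat{\boldsymbol\mu}_{-i}).$$
No deviation therefore gains more than $\varepsilon^*$, which proves statement 1.

For statement 2, inequality (14) with $\varepsilon=0$ and $\rho\ne0$ forces $C$ to be diagonal. Let $\mathbf x^\circ$ and $\Sigma$ be the limiting empirical mean and covariance of the dispatch. The limiting covariance of $\mathbf Z$ is $I$, so $\Sigma-CC^\top$ is positive semidefinite. Long-run welfare is thus
$$\Omega(\mathbf x^\circ,\boldsymbol\mu)-\operatorname{tr}C-\tfrac12\operatorname{tr}\big[(I+\kappa\mathbf 1\mathbf 1^\top)\Sigma\big]\le w(\boldsymbol\mu)-\sum_i\Big(C_{ii}+\frac{1+\kappa}2C_{ii}^2\Big)\le w(\boldsymbol\mu)+\frac n{2(1+\kappa)}.$$

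The posted tariff has $\mathbf x^\circ=\mathbf x^*(\boldsymbol\mu)$, $C=-I/(1+\kappa)$ and $\Sigma=CC^\top$, so it achieves equality. Under the tariff, the daily utility of $i$ is
$$\Omega\big((x_i,\bar{\mathbf x}_{-i}),(\mu_i,\widehat{\boldsymbol\mu}_{-i})\big)-Z_i(l)\,x_i-h_i.$$
This is quadratic in $x_i$, with second derivative $-(1+\kappa)$. Maximizing it on each day and averaging bounds the utility of any strategy by
$$\max_{x_i}\Omega\big((x_i,\bar{\mathbf x}_{-i}),(\mu_i,\widehat{\boldsymbol\mu}_{-i})\big)+\frac1{2(1+\kappa)}-h_i\le w(\mu_i,\widehat{\boldsymbol\mu}_{-i})+\frac1{2(1+\kappa)}-h_i.$$
Truth-telling attains the right side against all opponents. This proves statement 3. ∎

The welfare loss in statement 2 does not depend on $\rho$, while $\varepsilon^*$ is of order $\rho^2$. When persistence is weak, accepting a small incentive error thus avoids a fixed loss of welfare.

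Some kinds of memory are harmless. Keep the linear-quadratic costs, and take $\Delta=(-1,1)$ with transition density $\frac12+\frac{\delta}{16}(3\delta'^2-1)$ from $\delta$ to $\delta'$. Composing its conditional quantile function with the normal distribution function gives an $F_i$ satisfying Assumption 1. Confining dispatch to a large box gives Assumption 2 without changing $w$. The conditional variance depends on the past, but the conditional mean is zero. Since $w$ is quadratic, forecast-separability holds, and Theorem 1 yields an efficient DNBE.

## V. Related Work

Two-stage stochastic mechanism design originates with Ieong, So and Sundararajan [2]. The repeated game, the notion of DNBE and the form of the payment (3) are due to Satchidanandan and Dahleh [1], whose theorem concerns discrete IID types. They remark that the type distribution could be allowed to vary across days. Corollary 1 shows that, for continuous types, this needs qualification when the variation is driven by a player's own past.

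For persistent types, Bergemann and Välimäki [6] and Athey and Segal [7] obtain efficiency in equilibria where the opponents are truthful. Csóka [4], [5], including joint work with Liu, Rodivilov and Teytelboym described in [5], guarantees each truthful player an expected utility against all opponents. Such a guarantee does not require truth-telling to be a best response to those opponents, so it is compatible with Theorem 1. Our test borrows the one-player-at-a-time updating of [4]. That paper also observes that the balanced mechanism of [7] is fragile if players can disclose their past types. Ma and Kumar [8] obtain a subgame perfect form of dominance for linear-quadratic-Gaussian agents with known parameters, assuming rational agents. This restricts the opponents differently from non-bankruptcy.

Disciplining reports by their frequencies goes back to Jackson and Sonnenschein [9] and, for Markov types, to Escobar and Toikka [10]. Deviations that preserve the law of one sender's reports are central in Renault, Solan and Vieille [11]. Opponents who react to a special bid are a familiar obstacle to dominance [12], and the products $A(s)\cdots A(1)$ are the impulse responses of Pavan, Segal and Toikka [13].

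Using a key to send a message without changing the law of the transmission is perfectly secure steganography in the sense of Cachin [14]. Coordination through actions is studied in [15] and [16], and concealed correlation in [17]. Our argument adds two steps to these ideas. Lemma 3 makes the opponents' strategies non-bankrupting under every candidate payment rule, and Lemma 4 identifies exactly when their help yields a first-order gain. We know of no earlier necessary condition for DNBE that holds over all payment rules.

## VI. Conclusion

For smooth contracting Markov types and published bids, the existence of an efficient DNBE is governed by the separability of forecast welfare. In the quadratic-cost demand response market, this makes the IID assumption necessary. In the linear-quadratic market, any common nonzero autocorrelation makes a posted tariff optimal among stable DNBE mechanisms.

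The opponents in our construction need not benefit from helping. The results show that avoiding bankruptcy is too weak a restriction to exclude them, and they do not predict that such coordination will arise. The necessity proof uses small lies and so does not cover finite type spaces. We have also not treated first-stage decisions that are revised daily, or closed the gap between statements 1 and 2 of Theorem 1 for one fixed cost with nonconstant $g_1^*$.
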